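\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{known}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How Much Can Connectivity Hurt Fact-Finding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voters search for a fact and share it over a known network whose links may fail. Nobody finds the fact without effort, and a small success probability $x$ has a cost of order $x^{r}$, with $r>1$. I determine how much greater connectivity can raise the expected number of uninformed voters in an electorate of size $n$. If links fail independently, the worst-case factor is bounded when $r\geq2$, and is of order exactly $(n/\log n)^{2-r}$ when $r<2$. If failures may be correlated, it is $n^{1/r+o(1)}$. With exponential search, power costs and a common value of information, connectivity is harmless on every tree with independent links if and only if $r=2$.
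\end{abstract}

\section{Introduction}

A few people with unreliable connections can keep a large community informed. They cannot count on hearing the news, so they look for it themselves, and some of what they find reaches everyone else. When their connections improve they search less, and the community may end up knowing less than before. How large can this loss be?

I study this question in the model of \citet{ginzburg}, where voters exert costly effort to find a fact and discoveries travel along chains of contacts. Ginzburg shows that connectivity raises the share of informed voters when the fact is basic, meaning that the hazard rate of discovery per unit of cost falls with effort. His analysis gives every voter the same distribution of the number of eventual connections. He also suggests reading the model as one of a known network with unreliable links. On such a network, however, voters generally occupy different positions and know that they do. This paper determines how far his conclusion extends to that setting.

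The answer depends on the cost of a small amount of search. Suppose that nobody finds the fact for free, and that finding it with a small probability $x$ has a cost of order $x^{r}$, where $r>1$. The first result covers all networks with independent link failures, and all their equilibria. If $r\geq2$, greater connectivity multiplies the expected number of uninformed voters by at most a constant, whatever the size and shape of the network. If $r<2$, the worst-case factor with $n$ voters is of order $(n/\log n)^{2-r}$, and a star attains this order. Basic facts occur on both sides of the threshold. For $r\geq2$, the same argument shows that Ginzburg's finding that polarisation reduces information also survives up to a constant.

The second result shows that independence is essential. With correlated failures, the worst-case factor is $n^{1/r}$ up to a power of $\log n$, for every $r>1$. The third result asks when there is no loss at all. With exponential search, power costs and a common value of information, the fact is basic for every $r>1$. Yet connectivity is harmless on all trees with independent links when $r=2$, and for no other $r$.

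The paper adds to the literature on public goods in networks. \citet{bk} show that a new link can lower welfare by discouraging a well-placed contributor, and my star relies on that mechanism. \citet{bkd} use a potential function to study how links affect aggregate effort under linear best responses. \citet{mp} show that connectivity can reduce the surplus from exploration in random networks. Relative to this work, the contribution is to bound the loss over all networks and to show that the bounds have the right order. The worst-case ratio I use is borrowed from the study of Braess's paradox in traffic networks \citep{roughgarden}.

The paper also draws on percolation theory. The upper bounds for independent links use an inequality from the recent proofs, by \citet{leder} and \citet{openai}, of a conjecture of \citet{kn}. These proofs are presented by \citet{br} and \citet{gouere}. From that inequality I derive a covering lemma for random components, which is the main technical step. Its greedy selection, and the integration over levels that follows, are modelled on the classical proof of the Hardy--Littlewood maximal inequality \citep[Chapter I]{stein}.

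\section{Model}

There are $n\geq2$ voters, with preferences as in \citet{ginzburg}. A binary state equals one with probability $p$. Voter $i$ privately observes her type $\lambda_i\in[0,1]$, and her gain from learning the state is $v_i=\min\{p,\lambda_i\}-p\lambda_i$. These values of information are independent draws from a cdf $F$ that is not concentrated at zero.

Voters choose efforts simultaneously. Effort $x\geq0$ costs $c(x)$ and reveals the state with probability $\psi(x)$, independently across voters. Both functions are continuously differentiable, $\psi(0)=c(0)=0$, $\psi'>0$, and $c'/\psi'$ is strictly increasing and unbounded. Throughout, I assume that for some $r>1$,
\begin{equation}
\lim_{x\downarrow0}\frac{c'(x)}{x^{r-1}}\in(0,\infty),\label{eq:r}
\end{equation}
and I write $\alpha:=1/(r-1)$.

The undirected link between any two voters either works or fails. A \emph{network} is a probability distribution over the set of working links. The distribution is common knowledge. Its realisation is unobserved, and is independent of everything else. A network has \emph{independent links} if each link $e$ works with some probability $\rho_e\in[0,1]$, independently of the others. One network is \emph{more connected} than another if they can be coupled so that every link that works in the latter also works in the former. For independent links, this means that every $\rho_e$ is weakly higher.

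Let $C_i$ be the component of voter $i$: she herself, and everyone joined to her by a path of working links. She learns the state if some member of $C_i$ finds it. Her payoff is $v_i$ times the probability of this event, less the cost of her effort. The solution concept is Bayesian Nash equilibrium.

\paragraph{Discussion of modelling choices.}

If the network treats all voters symmetrically, its symmetric equilibria are those of \citet{ginzburg}. His Proposition 1 says that connectivity then raises the informed share whenever $h:=\psi'/[c'(1-\psi)]$ is decreasing. I do not require $h$ to be monotone. The leading example, however, is
\begin{equation}
\psi(x)=1-e^{-x},\qquad c(x)=\kappa x^{r},\qquad\kappa>0,\label{eq:example}
\end{equation}
in which $h=1/c'$ is decreasing for every $r>1$.

Condition (\ref{eq:r}) gives $c'(0)=0$, so every voter with a positive value of information exerts some effort. The losses below are therefore not caused by corner solutions.

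\section{Analysis}

\subsection{Equilibrium}

Define the \emph{search intensity} $y_i$ of voter $i$ by letting $e^{-y_i}$ be the probability, averaged over her type, that her own search fails. For a set of voters $B$, write $y(B):=\sum_{i\in B}y_i$. Under intensities $y$, voter $i$ remains uninformed with probability
\[
\varphi_i(y):=\E\,e^{-y(C_i)}.
\]
Let $u_i$ denote the equilibrium value of this probability. Then $U:=\sum_iu_i$ is the expected number of uninformed voters, and the informed share is $1-U/n$. In what follows, a \emph{constant} is a positive number that depends only on $\psi$, $c$ and $F$.

\begin{lem}\label{lem:eq}
Every network has an equilibrium. There are constants $k\leq K$ such that, in every equilibrium of every network,
\begin{equation}
k\,u_i^{\alpha}\leq y_i\leq K\,u_i^{\alpha}\qquad\text{for all }i.\label{eq:eq}
\end{equation}
\end{lem}

Thus a voter searches only to the extent that she risks remaining uninformed, and $\alpha$ measures how quickly her effort vanishes with that risk.

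\subsection{Effect of connectivity}

Take an equilibrium of some network, and an equilibrium of a more connected network on the same voters. Let $U$ and $\tilde U$ be the respective expected numbers of uninformed voters. Let $R_n$ be the supremum of $\tilde U/U$ over all such pairs in which both networks have independent links. A literal extension of Ginzburg's result would say that $R_n=1$ for basic facts.

\begin{prop}\label{prop:main}
Suppose that both networks have independent links. There is a constant $A$ such that the following holds for all $n$.
\begin{enumerate}
\item[(i)] If $r\geq2$, then $\tilde U\leq AU$.
\item[(ii)] If $1<r<2$, then $\tilde U/n\leq A\,(U/n)^{r-1}$, and
\[
\frac1A\left(\frac{n}{\log n}\right)^{2-r}\leq R_n\leq A\left(\frac{n}{\log n}\right)^{2-r}.
\]
The lower bound is attained by a pair of stars.
\end{enumerate}
\end{prop}

In the star, a group of order $\log n$ voters is attached to the hub by links that work half of the time. All other links to the hub always work. The poorly connected voters search enough to inform nearly everybody else. Once their links are repaired, they free-ride like the rest.

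The upper bounds are harder, because a new link changes effort throughout the network and in both directions. The next lemma avoids tracing these changes. It compares any two profiles of intensities, whether or not they are equilibria.

\begin{lem}\label{lem:cover}
Fix a network with independent links, two vectors $y,z\in[0,\infty)^n$, and $t\geq0$. Let
\[
S_t:=\{i:\varphi_i(z)>t\text{ and }\varphi_i(z)\geq3\varphi_i(y)\},\qquad
T_t:=\{i:\varphi_i(z)>t/3\}.
\]
Then $z(S_t)\leq4\,y(T_t)$.
\end{lem}

Think of $y$ as the old profile and $z$ as the new one. At $t=0$, the lemma says that the voters who fare much worse under the new profile supply, together, at most four times the old total intensity. By (\ref{eq:eq}), voters who search little are rarely uninformed. Positive values of $t$ add that the old efforts of voters who are now much better informed can be left out of the comparison. This refinement is what handles $r>2$.

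\subsection{Effect of polarisation}

In \citet{ginzburg}, polarisation moves types away from $p$ and so lowers $F$ in the sense of first-order stochastic dominance. His Proposition 2 shows that the informed share then falls. An approximate version holds without symmetry.

\begin{prop}\label{prop:pol}
Let $r\geq2$ and fix a network with independent links. Suppose that $F$ first-order stochastically dominates $\hat F$, and let $U$ and $\hat U$ come from any equilibria under $F$ and $\hat F$. Then $\hat U\geq U/A$, for a constant $A$ that does not depend on $\hat F$.
\end{prop}

The reason is that the argument for Proposition \ref{prop:main} needs only an upper bound on effort in one of the two equilibria, and polarisation preserves that bound.

\section{Discussion}

\subsection{Interpretation of Results}

To see why quadratic cost is the threshold, consider $n$ voters whose links always work. By (\ref{eq:eq}), their common probability $u$ of remaining uninformed makes $nu^{\alpha}$ comparable to $\log(1/u)$. The expected number of uninformed voters is therefore of order $n^{2-r}(\log n)^{r-1}$. A group of $\log n$ poorly connected voters can produce the same order of search while leaving only of order $\log n$ voters uninformed. Concentrating search in this way is much more effective when $r<2$, and connectivity can destroy the arrangement. Proposition \ref{prop:main} says that, with independent links, no more elaborate arrangement has a larger order of loss.

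These bounds are most informative about well-informed electorates. In the star, the uninformed share rises from order $\log n/n$ to order $(\log n/n)^{r-1}$, so it tends to zero in both networks. The example also shows that the exponent $r-1$ in part (ii) cannot be increased.

\subsection{Relaxing Independence}

Links may fail together, for instance when a group of voters loses access to a platform. Let $R_n^{*}$ be defined like $R_n$, but over all networks.

\begin{prop}\label{prop:corr}
For every $r>1$ there is a constant $A$ such that, for all $n$,
\[
\frac{n^{1/r}}{A(\log n)^{r}}\leq R_n^{*}\leq A\,n^{1/r}.
\]
\end{prop}

Since $1/r>\max\{0,2-r\}$, correlation raises the exponent for every $r$. In the example, a small set of voters acts as a reserve for many large groups, and is connected to each group exactly when that group loses its usual source. Connecting the reserve to the usual source removes most of its reason to search, and every group suffers.

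\subsection{When Connectivity Is Harmless}

Can the constant in Proposition \ref{prop:main}(i) be replaced by one? Call connectivity \emph{harmless on trees} if raising the probabilities of the links of a tree never raises $U$, when these links are independent and no other link can work.

\begin{prop}\label{prop:tree}
Let the technology be (\ref{eq:example}) with $r>1$, and let all voters have the same value of information $v>0$. Then every network has a unique equilibrium, and connectivity is harmless on trees if and only if $r=2$.
\end{prop}

For $r>2$, the failure has a different source from that in the star. A very well-informed voter now responds strongly to a small risk of isolation, and her extra search can prevent more ignorance than her isolation creates.

For $r=2$ in this setting, the proof of Proposition \ref{prop:main} gives $R_n\leq7$. I do not know whether $R_n=1$, that is, whether the positive part of Proposition \ref{prop:tree} extends to networks with cycles.

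\section*{Appendix}

The proofs use one result from percolation theory. It is part of Theorem 2 in \citet{gouere}, where a complete proof is given.

\begin{known}
Suppose that links are independent, with all probabilities in $(0,1)$. Given a list of distinct voters $a_1,a_2,\dots$, let $D_l$ be the event that $C_{a_l}$ contains none of $a_1,\dots,a_{l-1}$. Let $H$ be the unit lower triangular matrix with entries $H_{jl}=\Pr(a_j\in C_{a_l}\mid D_l)$, and let $\Gamma:=I-H^{-1}$. Then $\Gamma$ has nonnegative entries and row sums at most one. Moreover, for every nonnegative nondecreasing function $f$ of a set of voters, and all $j$ and $l$,
\begin{equation}
\E\big[f(C_{a_l})\one\{a_j\in C_{a_l}\}\mid D_l\big]\geq
\sum_{j'<j}\Gamma_{jj'}\,\E\big[f(C_{a_l})\one\{a_{j'}\in C_{a_l}\}\mid D_l\big].\label{eq:KN}
\end{equation}
\end{known}

I need the following direct consequence.

\begin{lem}\label{lem:max}
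Suppose that links are independent. Take a list of distinct voters $a_1,\dots,a_m$, weights $\omega_1,\dots,\omega_m\geq0$, and a nonnegative nonincreasing function $g$ of a set of voters. Let $G(C):=\omega_lg(C)$ if $a_l$ is the first listed voter in $C$, and $G(C):=0$ if $C$ contains no listed voter. Then $\E\,G(C_i)\leq\max_l\E\,G(C_{a_l})$ for every voter $i$.
\end{lem}

\begin{proof}
We may assume that $i$ is not listed and, by continuity, that all link probabilities lie in $(0,1)$. Put $a_{m+1}:=i$, and consider (\ref{eq:KN}) with $j=m+1$ and $l\leq m$. It is an equality for constant $f$, because $(I-\Gamma)H=I$. Applying it to $f=g(\emptyset)-g$ therefore gives the reverse inequality for $g$. Multiply that inequality by $\omega_l\Pr(D_l)$ and sum over $l\leq m$. This yields $\E\,G(C_i)\leq\sum_{j\leq m}\Gamma_{m+1,j}\,\E\,G(C_{a_j})$. The coefficients are nonnegative and sum to at most one, and $G\geq0$.
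\end{proof}

\subsection*{Proof of Lemma \ref{lem:eq}.}

Let $Q_i=\E\,e^{-y(C_i\setminus\{i\})}$ be the probability that nobody else informs $i$. With value $v$, she maximises $Q_iv\psi(x)-c(x)$. The unique solution is $\xi(Q_iv)$, where $\xi$ is the inverse of $c'/\psi'$. Her search thus succeeds with probability $s(Q_i)$, where
\[
s(Q):=\int\psi\big(\xi(Qv)\big)\,dF(v).
\]
The function $s$ is continuous and nondecreasing, and $s(1)<1$. Equilibria correspond to solutions of $y_i=-\log(1-s(Q_i))$, and one exists by Brouwer's theorem.

The ratio $\psi(\xi(w))/w^{\alpha}$ is continuous and positive on $(0,1]$. By (\ref{eq:r}) and $\psi'(0)>0$, it has a positive finite limit at zero. Hence $kQ^{\alpha}\leq s(Q)\leq K_0Q^{\alpha}$ on $[0,1]$ for some constants $k$ and $K_0$. Furthermore,
\[
s(Q_i)\leq y_i\leq\frac{s(Q_i)}{1-s(1)},\qquad(1-s(1))\,Q_i\leq u_i\leq Q_i.
\]
This gives (\ref{eq:eq}) with $K=K_0/(1-s(1))^{1+\alpha}$.\qed

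\medskip
For later use, set $\sigma:=s(1/2)>0$. In any equilibrium, a voter who is isolated with probability at least $1/2$ finds the fact with probability at least $\sigma$.

\subsection*{Proof of Lemma \ref{lem:cover}.}

Write $S=S_t$, $T=T_t$ and $\varphi_i=\varphi_i(z)>0$, and assume that $S$ is nonempty. We construct a function $G\geq0$ such that
\begin{equation}
\tfrac13\one\{i\in S\}\leq\E\,G(C_i)\leq\tfrac43\one\{i\in T\}\qquad\text{for all }i,\label{eq:sandwich}
\end{equation}
and
\begin{equation}
\sum_iz_i\,\E\,G(C_i)\leq\sum_iy_i\,\E\,G(C_i).\label{eq:mass}
\end{equation}
Together, these imply the lemma.

\emph{Step 1: restricting components to $T$.} Let $g(C):=e^{-z(C)}\one\{C\subseteq T\}$, which is nonincreasing. If some voters lie outside $T$, apply Lemma \ref{lem:max} to a list of them, with unit weights and the function $e^{-z(C)}$. This gives $\E[e^{-z(C_i)}\one\{C_i\not\subseteq T\}]\leq t/3$ for every $i$. The same bound is trivial if $T$ contains everyone. Hence
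\begin{equation}
\E\,g(C_i)\geq\tfrac23\varphi_i\qquad\text{for }i\in S.\label{eq:g}
\end{equation}

\emph{Step 2: selecting a list.} Given a list of voters and a listed voter $a$, let $g_a(C):=g(C)$ if $a$ is the first listed voter in $C$, and $g_a(C):=0$ otherwise. Put
\[
G:=\sum_{a\text{ listed}}g_a/\varphi_a.
\]
Start from the empty list and examine the members of $S$ in nondecreasing order of $\varphi_i$. Append $i$ to the end of the list if the current $G$ satisfies $\E\,G(C_i)<1/3$. Appending a voter leaves the earlier functions $g_a$ unchanged, so $G$ can only increase. From now on, $G$ refers to the final list. Every unlisted $i\in S$ has $\E\,G(C_i)\geq1/3$.

Consider a listed voter $a$, and write $b\prec a$ if $b$ was listed earlier. Since $a\in C_a$, the functions $g_b$ of later voters vanish at $C_a$, and
\[
g(C_a)=g_a(C_a)+\sum_{b\prec a}g_b(C_a).
\]
The selection rule gives $\sum_{b\prec a}\E\,g_b(C_a)/\varphi_b<1/3$. As $\varphi_b\leq\varphi_a$ for $b\prec a$, it follows that $\sum_{b\prec a}\E\,g_b(C_a)\leq\varphi_a/3$. Using (\ref{eq:g}), we obtain
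\begin{equation}
\tfrac13\varphi_a\leq\E\,g_a(C_a)\leq\varphi_a.\label{eq:own}
\end{equation}
Together with the selection rule, this shows that $1/3\leq\E\,G(C_a)\leq4/3$. Lemma \ref{lem:max}, with weights $1/\varphi_a$, extends the upper bound from listed voters to all voters. Finally, $G(C_i)=0$ when $i\notin T$. This proves (\ref{eq:sandwich}).

\emph{Step 3: comparing the two profiles.} Let $a$ be listed. Since $a\in S$, inequality (\ref{eq:own}) gives
\[
\E\big[g_a(C_a)\,e^{z(C_a)-y(C_a)}\big]\leq\varphi_a(y)\leq\tfrac13\varphi_a\leq\E\,g_a(C_a).
\]
Because $e^{x}\geq1+x$, this implies $\E[g_a(C_a)z(C_a)]\leq\E[g_a(C_a)y(C_a)]$. Now $g_a(C_i)=g_a(C_a)\one\{i\in C_a\}$, so
\[
\sum_iz_i\,\E\,G(C_i)=\sum_{a\text{ listed}}\frac{\E[g_a(C_a)z(C_a)]}{\varphi_a}.
\]
The same identity holds with $y$ in place of $z$, for the same $G$, $g_a$ and $\varphi_a$. This proves (\ref{eq:mass}).\qed

\subsection*{Proof of Proposition \ref{prop:main}.}

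Let $y$ and $u$ be the equilibrium intensities and probabilities of being uninformed in the initial network. Let $z$ and $\tilde u$ be those in the more connected network. Apply Lemma \ref{lem:cover} to the latter network, in which $\varphi_i(z)=\tilde u_i$ and $\varphi_i(y)\leq u_i$. Voters outside $S_0$ have $\tilde u_i\leq3u_i$, so
\begin{equation}
\tilde U\leq3U+\sum_{i\in S_0}\tilde u_i.\label{eq:split}
\end{equation}
At $t=0$, the lemma and (\ref{eq:eq}) give
\begin{equation}
k\sum_{i\in S_0}\tilde u_i^{\alpha}\leq4K\sum_iu_i^{\alpha}.\label{eq:zero}
\end{equation}

\emph{The case $r=2$.} Here $\alpha=1$, so (\ref{eq:split}) and (\ref{eq:zero}) yield $\tilde U\leq(3+4K/k)\,U$.

\emph{The case $r>2$.} Here $\alpha<1$. Multiply $z(S_t)\leq4y(T_t)$ by $(1-\alpha)t^{-\alpha}$ and integrate over $t>0$ to get
\[
\sum_{i\in S_0}z_i\,\tilde u_i^{1-\alpha}\leq4\sum_iy_i\,(3\tilde u_i)^{1-\alpha}.
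\]
By (\ref{eq:eq}) and H\"older's inequality,
\[
k\sum_{i\in S_0}\tilde u_i\leq12K\sum_iu_i^{\alpha}\tilde u_i^{1-\alpha}\leq12K\,U^{\alpha}\tilde U^{1-\alpha}.
\]
If $\tilde U>6U$, then (\ref{eq:split}) shows that the left-hand side exceeds $k\tilde U/2$. Whether or not this happens, $\tilde U\leq(24K/k)^{1/\alpha}\,U$.

\emph{Upper bounds for $r<2$.} Here $\alpha>1$, so $\sum_iu_i^{\alpha}\leq U$. By (\ref{eq:zero}) and H\"older's inequality,
\[
\sum_{i\in S_0}\tilde u_i\leq n^{1-1/\alpha}(4KU/k)^{1/\alpha}.
\]
Since $1/\alpha=r-1<1$ and $U\leq n$, inequality (\ref{eq:split}) gives $\tilde U/n\leq A_0(U/n)^{r-1}$ with $A_0=3+(4K/k)^{r-1}$. Equivalently, $\tilde U/U\leq A_0(n/U)^{2-r}$.

It remains to bound $U$ from below. Total intensity in the initial network is at most $KU$, so $U\geq ne^{-KU}$. Thus either $U\geq(\log n)/(2K)$, or $U\geq\sqrt n\geq\log n$. The upper bound on $R_n$ follows.

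\emph{Lower bound for $r<2$.} As $R_n\geq1$, it suffices to consider large $n$. Take a star in which $m=\lceil(2/\sigma)\log n\rceil$ links work with probability $1/2$ and the others always work. Each of the $m$ poorly connected leaves independently informs the hub with probability at least $\sigma/2$. Every other voter is therefore uninformed with probability at most $(1-\sigma/2)^m\leq1/n$. Hence $U\leq m+1$.

Now let every link of the star always work. All voters have the same probability $\tilde u$ of being uninformed, and (\ref{eq:eq}) gives $\tilde u\geq\exp(-Kn\tilde u^{\alpha})$. If $Kn\tilde u^{\alpha}\leq(\log n)/(2\alpha)$, this implies $Kn\tilde u^{\alpha}\geq K\sqrt n$, a contradiction for large $n$. Therefore
\[
\tilde U=n\tilde u\geq n\left(\frac{\log n}{2\alpha Kn}\right)^{r-1}.
\]
Dividing by $m+1$ completes the proof.\qed

\subsection*{Proof of Proposition \ref{prop:pol}.}

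Under $\hat F$, the function $s$ in the proof of Lemma \ref{lem:eq} is pointwise weakly lower. The upper bound in (\ref{eq:eq}) therefore holds under $\hat F$ with the same $K$. The proof of Proposition \ref{prop:main}(i) used only the upper bound in (\ref{eq:eq}) for $y$ and the lower bound for $z$. Repeat it on the given network, with $y$ the equilibrium under $\hat F$ and $z$ the equilibrium under $F$. This gives $U\leq A\hat U$.\qed

\subsection*{Proof of Proposition \ref{prop:corr}.}

\emph{Upper bound.} Use the notation of the proof of Proposition \ref{prop:main}. Summing over the components $C$ of the more connected network,
\[
\sum_i(z_i-y_i)\big(\varphi_i(z)-\varphi_i(y)\big)=\E\sum_C\big(z(C)-y(C)\big)\big(e^{-z(C)}-e^{-y(C)}\big)\leq0.
\]
Hence $\sum_iz_i\tilde u_i\leq\sum_i(z_iu_i+y_i\tilde u_i)$. Let $\|\cdot\|$ be the $\ell^{1+\alpha}$ norm. By (\ref{eq:eq}) and H\"older's inequality,
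\[
k\|\tilde u\|^{1+\alpha}\leq K\big(\|\tilde u\|^{\alpha}\|u\|+\|u\|^{\alpha}\|\tilde u\|\big).
\]
So $\|\tilde u\|/\|u\|$ is at most a constant. The bound follows because $\|u\|\leq U$ and $\tilde U\leq n^{\alpha/(1+\alpha)}\|\tilde u\|=n^{1/r}\|\tilde u\|$.

\emph{Lower bound.} Again let $n$ be large. Put
\[
m=\lceil(\log n)/\sigma\rceil,\qquad\varepsilon=m^{-1/\alpha},\qquad J=\lceil n^{1/(1+\alpha)}\rceil.
\]
Form two teams and a reserve, each of $m$ voters. Divide the remaining voters into $J$ groups, each of size at most $\lceil n/J\rceil\leq2J^{\alpha}$. A fair coin makes one team active, and all members of the other team are isolated. Independently, nature draws $j\in\{0,1,\dots,J\}$, where each $j\geq1$ has probability $\varepsilon/(2J)$. The components are as follows, with all links inside a component working.
\begin{itemize}
\item If $j=0$, the active team and all the groups form one component. Members of the reserve are isolated.
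\item If $j\geq1$, group $j$ and the reserve form one component. The active team and the other groups form another.
\end{itemize}
Each member of a team or of the reserve is isolated with probability at least $1/2$. Each member of a group is always connected to $m$ such voters, and so is uninformed with probability at most $(1-\sigma)^m\leq1/n$. Thus $U\leq3m+1$.

The more connected network differs in one respect: when $j=0$, the reserve joins the large component. The active team still fails to find the fact with probability at most $1/n$. Hence, for large $n$, a member of the reserve has $\tilde u_i\leq1/n+\varepsilon/2\leq\varepsilon$, and a member of a group has $\tilde u_i\leq1/n+\varepsilon/(2J)\leq1/J$. By (\ref{eq:eq}), the total intensity of the reserve is at most $K$, and that of each group is at most $2K$. When $j\geq1$ is drawn, group $j$ therefore remains uninformed with probability at least $e^{-3K}$. It follows that
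\[
\frac{\tilde U}{U}\geq\frac{(n-3m)\,\varepsilon\,e^{-3K}}{2J(3m+1)}.
\]
The right-hand side is of order $n^{\alpha/(1+\alpha)}(\log n)^{-1-1/\alpha}=n^{1/r}(\log n)^{-r}$.\qed

\subsection*{Proof of Proposition \ref{prop:tree}.}

Intensity now equals effort, and the equilibrium conditions are
\begin{equation}
y_i=k\,\varphi_i(y)^{\alpha},\qquad k=(v/(\kappa r))^{\alpha}.\label{eq:exact}
\end{equation}
In particular, $y_i>0$, and (\ref{eq:eq}) holds with $K=k$. Equations (\ref{eq:exact}) are the first-order conditions for minimising the strictly convex function $\E\sum_Ce^{-y(C)}+(\kappa/v)\sum_iy_i^{r}$, so the equilibrium is unique. The Hessian is the sum of a positive diagonal matrix and the positive semidefinite matrix
\[
M_{ij}:=\E\big[\one\{j\in C_i\}\,e^{-y(C_i)}\big].
\]
By the implicit function theorem, the equilibrium is smooth in the link probabilities. For $r<2$, the star in Proposition \ref{prop:main} shows that connectivity is not harmless. Two cases remain.

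\paragraph{The case $r=2$.}

Let $w$ solve $(I/k+M)w=\one$. Differentiating (\ref{eq:exact}) and using the symmetry of $M$, we find
\[
\frac{dU}{d\rho_e}=\frac1k\sum_iw_i\frac{\partial\varphi_i(y)}{\partial\rho_e}.
\]
The partial derivatives are nonpositive, so it suffices to show that $w\geq0$. Put $\eta_i:=w_i/y_i$. As $y_i=k\varphi_i(y)$, the equations for $w$ become
\begin{equation}
\E\big[(w(C_i)+\eta_i)\,e^{-y(C_i)}\big]=1\qquad\text{for all }i.\label{eq:w}
\end{equation}

The \emph{branches} at $i$ are the singleton $\{i\}$ and, for each neighbour $j$, the set of voters on $j$'s side of the link $ij$. The intersections of $C_i$ with different branches are independent. For a nonempty union $B$ of branches at $i$, define
\[
a=\E\,e^{-y(C_i\cap B)},\qquad b=\E\,e^{-y(C_i\setminus B)},\qquad
\tau=\E\big[w(C_i\cap B)\,e^{-y(C_i\cap B)}\big],
\]
and $d=1-(1-a)(1-b)$. I claim that
\begin{equation}
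\tau\leq(1-a)\max\{\eta_i,1/d\}.\label{eq:claim}
\end{equation}
This holds for $B=\{i\}$, because $0\leq y_ie^{-y_i}\leq1-e^{-y_i}$. Working from the leaves towards $i$, it is enough to show that the claim is preserved by two operations.

\emph{Taking a union.} Let $B$ be the disjoint union of $B_1$ and $B_2$, each a union of branches at $i$ that satisfies (\ref{eq:claim}). With the obvious subscripts, $a=a_1a_2$ and $\tau=a_2\tau_1+a_1\tau_2$. Put
\[
P=a_2(1-a_1)+a_1(1-a_2),\qquad P'=(1-a_1)(1-a_2),
\]
so that $P+P'=1-a$. Consider the three independent events that a discovery reaches $i$ from $B_1$, from $B_2$, and from outside $B$. Let $Z>0$ be the probability that at most one of them occurs. Then $d_1,d_2\geq Z$, $d=Z+bP'$, and $Z\geq bP$. Consequently,
\[
\tau\leq P\max\{\eta_i,1/Z\}\leq\frac{Pd}{Z}\max\{\eta_i,1/d\}\leq(P+P')\max\{\eta_i,1/d\}.
\]

\emph{Crossing a link.} Let $B$ be the branch at $i$ containing her neighbour $j$, and let $\rho$ be the probability of the link $ij$. The set $B$ is also a union of branches at $j$. Let $a,b,\tau,d$ be its quantities at $j$, and suppose that they satisfy the claim at $j$. Use primes for its quantities at $i$. Then
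\[
1-a'=\rho(1-a),\qquad1-b=\rho(1-b'),\qquad\tau'=\rho\tau,\qquad d'=d.
\]
With $\tau^{\circ}:=\E[w(C_i\setminus B)\,e^{-y(C_i\setminus B)}]$, equation (\ref{eq:w}) at $i$ and at $j$ reads
\[
b'\rho\tau+a'\tau^{\circ}+a'b'\eta_i=1,\qquad b\tau+a\rho\tau^{\circ}+ab\eta_j=1.
\]
Subtracting $a\rho$ times the first equation from $a'$ times the second gives
\begin{equation}
(1-\rho)\big[(b+\rho a)\tau+aa'\eta_j-1\big]+\rho\big[aa'b'(\eta_j-\eta_i)\big]=0.\label{eq:link}
\end{equation}
Suppose that $\tau>(1-a)\max\{\eta_i,1/d\}$. The claim at $j$ then forces $\eta_j>\max\{\eta_i,1/d\}$. Since $(b+\rho a)(1-a)+aa'=d$, both brackets in (\ref{eq:link}) are positive, which is impossible. Hence $\tau'=\rho\tau\leq(1-a')\max\{\eta_i,1/d'\}$, as required.

This proves (\ref{eq:claim}). Now take $B$ to be the whole tree, so that $b=d=1$. By (\ref{eq:w}),
\[
1=\tau+a\eta_i\leq(1-a)\max\{\eta_i,1\}+a\eta_i.
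\]
As $a>0$, this gives $\eta_i\geq1$. Thus $w_i>0$ for all $i$.

\paragraph{The case $r>2$.}

Here $\alpha<1$, so we can fix $m\geq3$ with $2^{1-\alpha}m/(m+1)>1$. The tree consists of voters $0$ and $1$ and of $m$ groups. Each group is a path of $N$ voters whose links always work, and one of its members is linked to voter $0$ with probability $1-\delta$. Voter $1$ is linked to voter $0$ with probability $1-\varepsilon$.

By uniqueness, all groups have the same total intensity $Y$, and all their members have the same probability $u_*$ of being uninformed. Define $a$, $b$ and $X$ by
\[
a=e^{-Y},\qquad b=\delta+(1-\delta)a,\qquad e^{-X}=e^{-y_0}\big(\varepsilon+(1-\varepsilon)e^{-y_1}\big).
\]
Then $Y=Nku_*^{\alpha}$, and
\begin{align*}
u_*&=a\big(\delta+(1-\delta)e^{-X}b^{m-1}\big),\\
u_0&=e^{-X}b^{m},\\
u_1&=u_0+\varepsilon\big(e^{-y_1}-e^{-y_0}b^{m}\big).
\end{align*}

Set $\varepsilon=0$, so that $y_1=y_0$ and $X=2y_0$. The equilibrium value of $\delta-a^{m-1}$ is continuous in $\delta$, negative at $\delta=0$, and positive at $\delta=1$. For each $N$, choose $\delta$ so that $\delta=a^{m-1}$, and let $N\to\infty$. Since $u_*\geq a^m$, we have $Y\geq Nke^{-\alpha mY}$, and so $Y\to\infty$. It follows that
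\[
b/a\to1,\qquad u_0\to0,\qquad y_0\to0,\qquad u_*/u_0\to2.
\]

Let dots denote derivatives with respect to $\varepsilon$ at $\varepsilon=0$, holding $N$ and $\delta$ fixed. Put $\mu=a(1-\delta)e^{-X}b^{m-1}/u_*$ and $\nu=(1-\delta)a/b$, so that $\mu\to1/2$ and $\nu\to1$. Differentiation gives
\[
\frac{\dot Y}{\alpha Y}=\frac{\dot u_*}{u_*}=-\big(1+(m-1)\mu\nu\big)\dot Y-\mu\dot X,\qquad
\frac{\dot u_0}{u_0}=-\dot X-m\nu\dot Y.
\]
Therefore
\[
\dot Y=-\Big(\frac1{m+1}+o(1)\Big)\dot X,\qquad\frac{\dot u_0}{u_0}=O(|\dot X|).
\]
Also, $\dot u_1=\dot u_0+1+o(1)$, and $\dot y_i=\alpha y_0\dot u_i/u_0$ for $i=0,1$. Hence
\[
\dot X=\dot y_0+\dot y_1-(e^{y_0}-1)=O(y_0|\dot X|)+(1+o(1))\frac{\alpha y_0}{u_0}.
\]
So $\dot X=(1+o(1))\,\alpha ku_0^{\alpha-1}$. In particular, $\dot u_0=O(y_0)\to0$ and $\dot u_1\to1$. Finally,
\[
mN\dot u_*=\frac{m\,u_*^{1-\alpha}}{\alpha k}\,\dot Y\to-\frac{m}{m+1}\,2^{1-\alpha}.
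\]
Adding the three terms, $\dot U\to1-2^{1-\alpha}m/(m+1)<0$. For large $N$ and small $\varepsilon>0$, raising the probability of the link between voters $0$ and $1$ from $1-\varepsilon$ to one therefore strictly raises $U$.\qed

\end{document}
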